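# Hiding the Schedule in Covert Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In covert federated learning, a learner interleaves its true stochastic gradient trajectory with decoys and prefers to learn when a Markovian oracle is in a good state. This preference leaves a trace in the timing of the queries. We determine how fast the learner can learn when the timing must also be hidden. With $K$ trajectories there is a *covert capacity* $C_K$, below which the schedule can be made exactly independent of the identity of the true trajectory. At rates strictly between $C_{k+1}$ and $C_k$, the minimax probability of identifying that trajectory tends to $1/k$ for every $K\ge k$. The capacity is at least a fraction $1-(1-1/K)^K$ of the rate available when only query counts must be balanced, and this constant is sharp even for monotone birth–death oracles. If the transition probabilities are only approximately known, exact covertness forces the rate of round-robin scheduling. A rank-based policy nevertheless approaches capacity with exponentially small leakage, and no policy that beats round robin has superexponentially small leakage.

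## 1 Introduction

### 1.1 Main Results

A learner runs $K$ stochastic gradient descents (SGDs). One of them, with a secret label $\Theta$, minimizes the learner's objective, and the others are decoys. In round $t$ the learner sees the state $Y_t$ of a Markovian oracle and submits the current iterate of trajectory $u_t$. A query to the true trajectory yields a usable gradient with probability $g(Y_t)$. An eavesdropper sees which trajectory each query belongs to.

Jain and Krishnamurthy (2023) introduced this setting with $K=2$, for an eavesdropper that counts the queries in each trajectory. But a learner that waits for good oracle states copies the temporal pattern of those states onto the true trajectory, even if the counts are equal. *How much of the benefit of waiting for a good oracle survives when the eavesdropper also reads the order of the queries?*

The answer is given by

$$
V_n^K=\max\Big\{\mathbb E\sum_{t=1}^n g(Y_t)\mathbf 1\{u_t=\Theta\}\ :\ (u_1,\dots,u_n)\text{ is independent of }\Theta\Big\},\qquad C_K=\lim_{n\to\infty}\frac{V_n^K}{n},\tag{1}
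$$

where the maximum is over causal policies.

**Contributions:**

- Every rate below $C_K$ is achievable with zero leakage (Theorem 1). Above $C_{k+1}$, one eavesdropper defeats all policies by narrowing $\Theta$ down to $k$ candidates (Theorem 2).
- Let $\bar C_K$ be the best rate when learning uses a fraction $1/K$ of the rounds and timing is ignored. The infimum of $C_K/\bar C_K$ over oracles is exactly $\alpha_K=1-(1-1/K)^K$, which is $3/4$ for one decoy (Theorem 3).
- When the transition matrix $P$ is unknown, the least worst-case leakage over $N$ rounds is $e^{-\Theta(N)}$ at rates strictly between round robin and capacity (Theorems 4 and 5).

| Requirement | Transition matrix | Supremum of achievable rates |
|---|---|---|
| Balanced counts only | known | $\bar C_K$ |
| Zero leakage | known | $C_K\in[\alpha_K\bar C_K,\ \bar C_K]$ |
| Exponentially small leakage | unknown | $C_K$ |
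| Zero leakage | unknown | $\bar g/K$ (round robin) |

*Table 1: Successful updates per round. Here $\bar g$ is the stationary mean of $g$.*

### 1.2 Motivation and Related Works

**Learner-private optimization:** Tsitsiklis et al. (2021), Xu (2018) and Xu et al. (2021) allow the eavesdropper to know the learner's strategy. Their oracles are static, so the learner has no reason to prefer one round to another. Jain and Krishnamurthy (2023, 2024) use a Markovian oracle and prove that threshold policies minimize costs designed against a proportional sampling eavesdropper. We combine the Markovian oracle with an unrestricted observer of the schedule.

**Covert control of Markov processes:** Santi et al. (2025, 2026) study an agent that must imitate a *prescribed* law of an *observed* state process. Here the state is hidden, and the learner chooses the law that all $K$ hypotheses share. The finite horizon problem in (1) is a causal barycenter problem in the sense of Acciaio et al. (2024), who develop its duality in general. Lemma 2 is an elementary instance of such duality.

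**Techniques taken from earlier work:** Fictitious Markov states appear as undetectable deviations in Renault et al. (2013). Serving the best of $K$ channels goes back to Knopp and Humblet (1995), and $\alpha_K$ is the classical correlation gap constant (Yan, 2011; Agrawal et al., 2012). What is new in Theorem 3 is that *no* coupling of entire paths improves this constant. Theorem 4 is a quantitative form of a consequence of the completeness of transition counts (Denny and Wright, 1978; Palma, 2006), and we prove it directly. Theorem 5 uses the independence of sequential ranks (Rényi, 1962), as conformal prediction does (Vovk et al., 2005). Ryabko and Ryabko (2008) obtain perfect steganography for unknown Markov sources, but their encoder sees a whole block before acting.

### 1.3 Organization

Section 2 gives the model, and Section 3 states the results and the algorithm. Section 4 applies them to the oracle in the hate speech experiment of Jain and Krishnamurthy (2023). Computations and proofs are in the Appendix.

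**Limitations:** The converses hold for every eavesdropper that sees at least the schedule. The positive results protect the schedule, and protecting the query points needs the extra assumption of Corollary 1. We approximate $C_K$ to a stated accuracy by linear programs of exponential size and give no closed form. The constants in the two exponents of Theorems 4 and 5 are not matched.

## 2 Covert Scheduling of Stochastic Gradient Descent

This section specifies the oracle, the learner and the eavesdropper. Write $[K]=\{1,\dots,K\}$.

(**A1**) The oracle state is an irreducible aperiodic Markov chain on $W\ge2$ states, with transition matrix $P$, stationary law $\pi$ and a fixed initial state $Y_0=y_0$. The learner does not affect it.

(**A2**) The label $\Theta$ is uniform on $[K]$ and independent of the oracle. A *policy* chooses $u_t\in[K]$ using $\Theta$, the states up to time $t$, past outcomes and private randomness. If $u_t=\Theta$, an update succeeds with conditional probability $g(Y_t)$, where $g$ is known. We write $S_N$ for the number of successes in $N$ rounds.

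Past outcomes can be simulated privately, so access to them does not enlarge the set of possible laws of $(\Theta,Y,u)$.

(**E1**) The eavesdropper observes the *schedule* $u=(u_1,\dots,u_N)$. It may know $P$, $g$ and the policy, but it does not observe $Y_1,\dots,Y_N$.

These observations are the ones granted by assumptions (E2) and (M4) of Jain and Krishnamurthy (2023).

**Definition 1. Leakage:** The leakage of a policy is
$$\operatorname{leak}(P)=\max_{i,j}\big\|\operatorname{Law}(u\mid\Theta=i)-\operatorname{Law}(u\mid\Theta=j)\big\|_{\rm TV}.$$
The policy is *perfectly covert* if its leakage is zero.

Comparing each conditional law with the first shows that every estimator $\hat\Theta(u)$ satisfies

$$|\mathbb P(\hat\Theta=\Theta)-1/K|\le\operatorname{leak}(P).\tag{2}$$

**Definition 2. Rate:** A policy, specified for each horizon $N$, has rate $R$ if $\mathbb P(S_N\ge RN)\to1$.

Let $\tau=\tau(P)$ be the largest expected meeting time of two independent copies of the chain, over all pairs of initial states. It is finite by (A1).

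**Lemma 1. (Change of initial state)** *Suppose the oracle starts at $x$. For any $x'$, the learner can generate online a $P$-chain started at $x'$ that differs from the oracle in at most $\tau$ rounds on average. Hence a policy designed for $x'$ can be run from $x$. Given $\Theta$, its schedule has the same law, and its expected number of successes changes by at most $\tau$.*

To see this, simulate an independent chain from $x'$ until it meets the oracle, and copy the oracle afterwards.

## 3 The Covert Capacity of a Markovian Oracle

### 3.1 Finite Horizon Linear Program

Given $\Theta$, an $n$-round policy is a causal kernel. This is a family of numbers $\nu(a_{1:t}\mid y_{1:t})\ge0$, $0\le t\le n$, equal to $1$ at $t=0$, with
$$\sum_{a_t}\nu(a_{1:t}\mid y_{1:t})=\nu(a_{1:t-1}\mid y_{1:t-1}).$$
These kernels form a polytope $\mathcal N$. The schedule law $\mu_\nu$ and the rewards $r_i(\nu)=\mathbb E_\nu\sum_t g(Y_t)\mathbf 1\{u_t=i\}$ are linear in $\nu$. Thus (1) is the linear program

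$$V_n^K=\max\Big\{\frac1K\sum_i r_i(\nu_i):\ \nu_i\in\mathcal N,\ \mu_{\nu_1}=\dots=\mu_{\nu_K}\Big\}.\tag{3}$$

Permuting the labels uniformly at random gives an optimizer with $r_i(\nu_i)=V_n^K$ for every $i$. We always use such an optimizer.

**Lemma 2. (Dual scores)** *There are functions $\phi_1,\dots,\phi_K:[K]^n\to\mathbb R$ with $\sum_i\phi_i\equiv0$ such that*
$$r_i(\nu)-\mathbb E_\nu\phi_i(u)\le V_n^K\qquad\text{for all } i\in[K],\ \nu\in\mathcal N.$$

### 3.2 Infinite Horizon Capacity and the Optimal Eavesdropper

**Theorem 1. (Covert capacity)** *The limit $C_K$ exists, and $|V_n^K-nC_K|\le\tau$ for all $n$. Moreover $\bar g=C_1\ge C_2\ge\cdots$. For each $R<C_K$ there are $c>0$ and a perfectly covert policy with $\mathbb P(S_N<RN)\le e^{-cN}$ for all large $N$, from every initial state.*

The dual scores give a strong converse. They take the place of the query counts used by proportional sampling.

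**Theorem 2. (Optimal eavesdropper)** *Let $k\ge1$ and $R>C_{k+1}$. There are $c>0$ and a rule that maps each schedule to a list $\Lambda\subseteq[K]$ of at most $k$ labels such that, for all large $N$, all $K$ and all policies,*
$$\mathbb P(S_N\ge RN,\ \Theta\notin\Lambda)\le K^k e^{-cN}.$$
*Consequently, fix $K\ge k$ and $C_{k+1}<R<C_k$. Against every policy of rate $R$, the eavesdropper finds $\Theta$ with probability at least $1/k-o(1)$. Some policy of rate $R$ holds every eavesdropper to $1/k$.*

The rule does not need to know the policy. In particular, above $C_2$ no fixed number of decoys gives any protection.

If the decoys have realistic shapes, Theorem 1 also protects the query points.

**Corollary 1. (Full query sequence)** *Suppose the $K$ objectives and their initial iterates are i.i.d., independently of $\Theta$ and the oracle state. Suppose successful responses are fresh samples from a law that depends only on the objective and the query, and that the learner can simulate them for the decoys. For $0<R<C_K$, large $T$ and $N$ a multiple of $T$, the learner can take one step with minibatch size $\lfloor RT\rfloor$ every $T$ rounds, with total failure probability at most $(N/T)e^{-cT}$. The leakage of the full query sequence is at most $2(N/T)e^{-cT}$.*

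### 3.3 Structural Results

Let $q(s)=\pi\{y:g(y)>s\}$ and define

$$\bar C_K=\int_0^1\min\{q(s),1/K\}\,ds,\qquad D_K=\frac1K\int_0^1\big[1-(1-q(s))^K\big]\,ds.$$

A randomized threshold policy that learns in the best fraction $1/K$ of rounds averages $\bar C_K$ successes per round. If the oracle is i.i.d. and decoys are chosen uniformly, its schedule is i.i.d. uniform, so hiding the timing is free. Any loss is therefore caused by the oracle's memory.

The value $D_K$ belongs to the *phantom oracle policy*. It assigns the real oracle to the true trajectory and an independently simulated oracle to each decoy. It then queries the trajectory whose oracle has the largest $g$, breaking ties uniformly.

**Theorem 3. (Price of hiding the timing)** *For every oracle and every $K\ge2$,*
$$\alpha_K\bar C_K\le D_K\le C_K\le\bar C_K.$$
*Conversely, let $m\ge1$, $\epsilon>0$ and $h=1-(1-1/K)^{1/m}$. There is a stochastically monotone birth–death oracle with $m+1$ states and nondecreasing $g$ such that*
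$$C_K/\bar C_K\le1-(1-Kh)^m+\epsilon.$$
*As $m\to\infty$, the right side tends to $\alpha_K+\epsilon$.*

Thus the phantom oracle policy has the best possible worst-case guarantee, even under the monotonicity assumption (M1) of Jain and Krishnamurthy (2023). With one decoy, three states already bring the ratio down to about $2\sqrt2-2\approx0.83$. In the extremal oracles, good periods occur on many separated time scales. This prevents the good periods of one copy from being fitted into the bad periods of another.

### 3.4 Scheduling without the Transition Probabilities

Let $G$ be a strongly connected directed graph on the states, with a loop at each state. Let $\mathcal P_G$ be the set of stochastic matrices whose positive entries are exactly the edges of $G$. Examples are all positive matrices and all birth–death matrices with positive diagonal and neighboring entries.

**Theorem 4. (Cost of exact covertness)** *Let $\mathcal Q\subseteq\mathcal P_G$ be nonempty and relatively open. There is $\kappa<\infty$ such that every policy that does not depend on the transition matrix satisfies*
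$$\Big|\mathbb E_PS_N-\frac1K\sum_{t=1}^N\mathbb E_P\,g(Y_t)\Big|\le\kappa^N\sup_{Q\in\mathcal Q}\operatorname{leak}(Q)\qquad\text{for all }N\text{ and }P\in\mathcal P_G.$$

So perfect covertness on $\mathcal Q$, however small the set, limits the rate to $\bar g/K$. Any higher rate forces worst-case leakage at least $\kappa^{-N}$ for large $N$.

Exponentially small leakage is attainable. Substituting an estimate of $P$ into (3) gives no such guarantee, since the estimation error is of order $N^{-1/2}$. Algorithm 1 instead turns the oracle's transitions into uniform random variables and uses them to drive a virtual oracle with a known law. Estimation error then affects only the rate. Write $F_Q(x,v)=\min\{y:\sum_{z\le y}Q(x,z)\ge v\}$.

> **Algorithm 1: Rank-Driven Scheduling**
>
> **Input:** horizon $N$, block length $n$, number of epochs $b$.
>
> 1. Set $H=\lfloor N/((b+1)(n+1))\rfloor$ and $L=nH$. Each epoch $j=0,\dots,b$ has $H$ idle rounds followed by $L$ active rounds, which form $H$ blocks of length $n$. Let $Y_{j,s}$ be the state in active round $s$, and $Y_{j,0}$ the state in the last idle round.
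> 2. In epoch $0$, in idle rounds and in leftover rounds, query a uniformly random trajectory.
> 3. Estimate $P$ by the add-one smoothed transition frequencies $Q$ of $(Y_{0,s})_{s\le L}$. Solve (3) for $Q$.
> 4. In active round $s$ of epoch $j\ge1$:
>    - Draw $\zeta_{j,s}$ and $\xi_{j,s}$ uniformly from $[0,1]$. Let $J=\{1\le j'\le j: Y_{j',s-1}=Y_{j,s-1}\}$.
>    - Let $\rho$ be the increasing lexicographic rank of $(Y_{j,s},\zeta_{j,s})$ among the pairs $(Y_{j',s},\zeta_{j',s})$, $j'\in J$.
>    - Set $U_{j,s}(Y_{j,s-1})=(\rho-\xi_{j,s})/|J|$. Draw $U_{j,s}(x)$ uniformly for every other state $x$.
>    - If a block is starting, set $X=y_0$ and restart the policy of step 3.
>    - Update $X\leftarrow F_Q(X,U_{j,s}(X))$, give $X$ to that policy, and take its action.

**Theorem 5. (Capacity with unknown transitions)** *For all $\tau_0$ and $\epsilon>0$ there are $n$, $b$, $N_0$ and $c>0$ with the following property. For every $P$ with $\tau(P)\le\tau_0$, Algorithm 1 has rate $C_K(P)-\epsilon$, and $\operatorname{leak}(P)\le e^{-cN}$ for $N\ge N_0$.*

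## 4 A Three-State Oracle from Federated Learning

The hate speech experiment of Jain and Krishnamurthy (2023) uses $K=2$ and
$$P=\begin{pmatrix}0.8&0.2&0\\0.3&0.5&0.2\\0&0.2&0.8\end{pmatrix},\qquad g=(0.1,\ 0.43,\ 0.95).$$
Table 2 compares four policies. The antithetic policy is the phantom oracle policy with the two oracles driven by uniforms $Z_t$ and $1-Z_t$.

| Policy | Successes per round | Limiting probability of finding $\Theta$ |
|---|---|---|
| Round robin | 0.2186 | 1/2 |
| Phantom oracle | 0.3120 | 1/2 |
| Antithetic phantom oracle | 0.3557 | 1/2 |
| Threshold with balanced counts | 0.3636 | 1 |

*Table 2: Long-run values, computed in Appendix A.*

The threshold policy gives each trajectory half of the queries, yet counting three consecutive queries to one trajectory exposes it.

The experiment asks for 16 updates in 45 rounds. Since
$$C_3\le\bar C_3<0.292<\tfrac{16}{45}<\tfrac{249}{700}\le C_2,$$
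Theorem 2 applies with $k=2$. At this load and over long horizons, the minimax probability of finding $\Theta$ is $1/2$. One decoy achieves it, and further decoys cannot lower it.

## 5 Conclusion

A learner can exploit a Markovian oracle without revealing anything through its timing, up to the rate $C_K$. The worst-case fraction of the balanced rate that it retains is exactly $1-(1-1/K)^K$. If the transition matrix is uncertain, zero leakage removes the entire gain over round robin, while exponentially small leakage restores it. Open problems are the complexity of computing $C_K$, the optimal leakage exponent, and the capacity when the eavesdropper has noisy observations of the oracle.

## Appendix A: Computations for the Example

The stationary law is $\pi=(3,2,2)/7$. Hence $\bar g/2=3.06/14$, $D_2=30.58/98$, $\bar C_2=5.09/14$ and $\bar C_3=6.13/21$.

**Antithetic policy:** Let $Y^1_t=F_P(Y^1_{t-1},Z_t)$ and $Y^2_t=F_P(Y^2_{t-1},1-Z_t)$. The learner realizes this pair with $Y^\Theta=Y$ by sampling $Z_t$ conditionally on the observed transition. The law of the pair does not depend on $\Theta$, so the policy is perfectly covert. The unordered pair has one recurrent class, with states $11,12,22,13$ and transition matrix
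$$\begin{pmatrix}0.6&0.4&0&0\\0.1&0.7&0&0.2\\0&0.2&0.4&0.4\\0&0&0.2&0.8\end{pmatrix}.$$
Its stationary law is $(1,4,4,12)/21$. The long-run reward is $(0.1+8\cdot0.43+12\cdot0.95)/42=249/700$.

**Threshold policy:** It learns with probabilities $d=(0,3/4,1)$. By reversibility, three consecutive queries all go to the true trajectory with stationary probability $\sum_y\pi_yd_y(Pd)_y^2\approx0.3287$. Replacing $d$ by $1-d$ gives $0.3225$ for the decoy. By the ergodic theorem, the larger empirical frequency identifies $\Theta$ with probability tending to one.

## Appendix B: Proofs

### B.1 Proof of Lemma 2

The measures $\mu_{\nu_i}$ coincide if and only if $\sum_i\mathbb E_{\nu_i}\phi_i=0$ for all families with $\sum_i\phi_i\equiv0$. Linear programming duality applied to (3) therefore gives
$$V_n^K=\min_{\sum_i\phi_i\equiv0}\ \frac1K\sum_i\max_{\nu\in\mathcal N}\big[r_i(\nu)-\mathbb E_\nu\phi_i\big].$$
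Take a minimizer, and add constants with sum zero to the $\phi_i$ so that the $K$ inner maxima become equal. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Write $V_n=V_n^K$. Run an optimal $n$-round policy, and then an optimal $m$-round policy using Lemma 1. Given $\Theta$ and the first $n$ rounds, the second schedule has a fixed law. The concatenation is therefore perfectly covert, and $V_{n+m}\ge V_n+V_m-\tau$.

Conversely, take an optimal $(n+m)$-round policy. Its first $n$ rounds earn at most $V_n$. An $m$-round learner can simulate those $n$ rounds privately and then continue the simulated chain against the real oracle using Lemma 1. This learner is perfectly covert, so the last $m$ rounds of the original policy earn at most $V_m+\tau$.

Thus $V_n+\tau$ is subadditive and $V_n-\tau$ is superadditive. Fekete's lemma gives
$$C_K=\inf_n\frac{V_n+\tau}{n}=\sup_n\frac{V_n-\tau}{n}.$$
Clearly $C_1=\bar g$. In an optimizer for $K+1$ labels, restrict $\Theta$ to $[K]$ and replace action $K+1$ by action $1$. This shows $V_n^K\ge V_n^{K+1}$.

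For $R<C_K$, choose $n$ with $C_K-2\tau/n>R$. Repeat the optimal $n$-round policy, using Lemma 1 at the start of every block. The result is perfectly covert. Given the past, each block has at least $V_n-\tau\ge nC_K-2\tau$ expected successes. The Azuma–Hoeffding inequality gives the exponential bound. ∎

For Corollary 1, hold all $K$ query points fixed for stages of $T$ rounds, and run this policy afresh in each stage. At the end of a stage, update the true iterate with the first $\lfloor RT\rfloor$ successful responses. Update each decoy with the same number of simulated responses.

Compare this with an ideal system in which any missing responses are supplied for free. There the $K$ SGD runs are i.i.d. and independent of $(\Theta,u)$, so the query sequence is independent of $\Theta$. The two systems agree unless some stage has too few successes. Given any value of $\Theta$, this has probability at most $(N/T)e^{-cT}$. ∎

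### B.3 Proof of Theorem 2

Put $\Delta=R-C_{k+1}$ and $n=\lceil8\tau/\Delta\rceil$. Take $\phi_1,\dots,\phi_{k+1}$ from Lemma 2 for $k+1$ labels and horizon $n$. For each $B\subseteq[K]$ of size $k+1$, fix a map $\sigma_B:[K]\to[k+1]$ that is bijective on $B$. Cut the schedule into its $\lfloor N/n\rfloor$ full blocks $u^{(j)}$, and define
$$\Phi_{B,i}=\sum_j\phi_{\sigma_B(i)}\big(\sigma_B(u^{(j)})\big)\quad(i\in B),\qquad \Lambda=\{i:\Phi_{B,i}>0\text{ for all }B\ni i\}.$$
Since $\sum_{i\in B}\Phi_{B,i}=0$, no set $B$ is contained in $\Lambda$. Hence $|\Lambda|\le k$.

Condition on $\Theta=i$ and fix $B\ni i$. Let $\Gamma_j$ be the number of successes in block $j$ minus the $j$th term of $\Phi_{B,i}$. Given the past, the relabeled actions in that block form a causal kernel for the chain started at its current state. Relabeling cannot reduce the reward, because $u_t=i$ implies $\sigma_B(u_t)=\sigma_B(i)$. Transfer this kernel to the initial state $y_0$ by Lemma 1, and apply Lemma 2 and Theorem 1:
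$$\mathbb E[\Gamma_j\mid\text{past}]\le V_n^{k+1}+\tau\le nC_{k+1}+2\tau\le n(C_{k+1}+\Delta/4).$$

Let $N\ge4n/\Delta$. If $S_N\ge RN$ and $\Phi_{B,i}\le0$, then
$$\sum_j\Gamma_j\ge RN-n\ge N(C_{k+1}+\Delta/4)+N\Delta/2.$$
The $\Gamma_j$ are bounded independently of $N$, $K$ and the policy. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-cN}$. A union bound over the at most $K^k$ sets $B\ni i$ proves the first claim.

Against a policy of rate $R$, guessing uniformly from $\Lambda$ succeeds with probability at least $1/k-o(1)$. If $R<C_k$, the learner can choose a uniformly random $k$-subset containing $\Theta$ and run the policy of Theorem 1 on it. Given the subset and the schedule, $\Theta$ is uniform on the subset. ∎

### B.4 Proof of Theorem 3

**General bounds:** Perfect covertness implies $\mathbb P(u_t=\Theta)=1/K$. Therefore
$$\mathbb E\,g(Y_t)\mathbf 1\{u_t=\Theta\}\le\int_0^1\min\{\mathbb P(g(Y_t)>s),1/K\}\,ds\longrightarrow\bar C_K,$$
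and $C_K\le\bar C_K$.

Under the phantom oracle policy, the tuple $(Y^1,\dots,Y^K)$ of oracles is independent of $\Theta$. So the policy is perfectly covert, and its expected reward in round $t$ is $K^{-1}\mathbb E\max_i g(Y^i_t)\to D_K$. Hence $D_K\le C_K$. Finally, $1-(1-q)^K$ is increasing and concave in $q$, so it is at least $\alpha_K\min\{Kq,1\}$. Integrating gives $D_K\ge\alpha_K\bar C_K$.

**The extremal oracle:** Use states $0,\dots,m$, and set
$$g(y)=\mathbf 1\{y\ge1\},\qquad\pi(0)=(1-h)^m=1-\tfrac1K,\qquad\pi(l)=h(1-h)^{m-l}\quad(1\le l\le m).$$
Then $\bar C_K=1/K$, $Kh\le1$, and $\pi(l)=h\,\pi\{0,\dots,l\}$ for $l\ge1$. Let $1/\delta$ be a large integer, and define a birth–death chain by
$$\pi(l-1)P(l-1,l)=\pi(l)P(l,l-1)=\delta^{2l}\qquad(1\le l\le m).$$
For small $\delta$, all holding probabilities are at least $1/2$. The chain is then stochastically monotone and reversible, with nonnegative eigenvalues.

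**Reduction to a coupling:** Let $N$ be a multiple of $\delta^{-2m-1}$. By Lemma 1, some perfectly covert policy earns at least $V_N^K-\tau$ against a stationary oracle. Draw $u$ from its schedule law. Then, for each $i$, draw a path $Y^i$ from the conditional law of the oracle given this schedule and $\Theta=i$. Since the schedule law is the same for every $i$, each $Y^i$ is a stationary $P$-chain.

Let $I_l(t)=\mathbf 1\{\max_iY^i_t\le l\}$ and $e_l=N^{-1}\sum_t\mathbb EI_l(t)$. Then

$$V_N^K-\tau\le\frac1K\sum_t\mathbb E\,g(Y_t^{u_t})\le\frac NK(1-e_0).\tag{4}$$

We bound $e_0$ from below using only the law of each individual path.

**A variance bound:** Fix $1\le l\le m$ and put $f(y)=\mathbf 1\{y=l\}-h\mathbf 1\{y\le l\}$, which has mean zero under $\pi$. Let $w=\sum_{s\ge0}P^sf$, so that $(I-P)w=f$. Multiplying by $\pi(y)$ and summing over $y\ge j$ gives
$$\delta^{2j}\big(w(j)-w(j-1)\big)=a_j,\qquad a_j=\sum_{y\ge j}\pi(y)f(y).$$
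Here $|a_j|\le1$, and $a_j=0$ for $j>l$. Summation by parts yields
$$\langle f,w\rangle_\pi=\sum_{j=1}^la_j^2\delta^{-2j}\le m\delta^{-2l}.$$
All covariances $\langle f,P^sf\rangle_\pi$ are nonnegative. So, on any window of length $T=\delta^{-2l-1}$,

$$\mathbb E\Big(\frac1T\sum_tf(Y^i_t)\Big)^2\le\frac2T\langle f,w\rangle_\pi\le2m\delta.\tag{5}$$

**One scale at a time:** The indicator $I_l$ is constant on such a window unless some copy crosses the edge $\{l,l+1\}$. This has probability at most $2KT\delta^{2l+2}=2K\delta$, and it is impossible for $l=m$. Together with (5) and $|f|\le1$, this gives
$$\mathbb E\,\frac1T\sum_tI_l(t)f(Y^i_t)\le\eta,\qquad\eta=\sqrt{2m\delta}+2K\delta.$$
At every time,
$$I_{l-1}\ge I_l\Big(1-\sum_i\mathbf 1\{Y^i=l\}\Big)=(1-Kh)I_l-\sum_iI_l\,f(Y^i).$$
Averaging over the $N/T$ windows gives $e_{l-1}\ge(1-Kh)e_l-K\eta$. Since $e_m=1$, we obtain $e_0\ge(1-Kh)^m-mK\eta$.

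Substitute this in (4) and let $N\to\infty$:
$$C_K/\bar C_K=KC_K\le1-(1-Kh)^m+mK\eta.$$
Choose $\delta$ so that $mK\eta\le\epsilon$. Finally, $mh\to-\ln(1-1/K)$ as $m\to\infty$, so $(1-Kh)^m\to(1-1/K)^K$. ∎

### B.5 Proof of Theorem 4

We use Chebyshev's growth inequality in the following form. A real polynomial of degree at most $t$ that is bounded in absolute value by $\beta$ on a Euclidean ball of radius $r$ is bounded by $(2r'/r)^t\beta$ on the concentric ball of radius $r'\ge r$. This is the one-variable inequality applied on lines through the center. The constants $\kappa_i$ below depend only on $G$ and $\mathcal Q$.

**Polynomials of the policy:** Let $\mathcal M$ be the vector space of real matrices supported on $G$. Let $\mathcal M_1$ be its affine subspace of matrices with unit row sums. Then $\mathcal Q$ is open in $\mathcal M_1$.

Put $\beta=\sup_{\mathcal Q}\operatorname{leak}$ and fix $1\le t\le N$. The function
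$$\psi(y_{1:t})=\mathbb P(u_t=\Theta\mid Y_{1:t}=y_{1:t})-1/K$$
does not depend on the transition matrix. For $A\in\mathcal M$, define
$$p_z(A)=\sum_{y_{1:t}:\,y_t=z}\psi(y_{1:t})\prod_{s=1}^tA(y_{s-1},y_s),\qquad p=\sum_zp_z.$$
By (2) with $\hat\Theta=u_t$, we have $|p|\le\beta$ on $\mathcal Q$. The contribution of round $t$ to the difference in the theorem is $\sum_zg(z)p_z(P)$. We must therefore pass from a bound on $p$ to a bound on each $p_z$.

**A ball with nonvanishing eigenvectors:** Consider $A=\operatorname{diag}(1,\dots,W)+E$, with $E$ in a small open ball around $0$ in $\mathcal M$. Its eigenvalues $\lambda_j\approx j$ are simple, real and positive. The right eigenvectors $v^j$, normalized by $v^j_j=1$, are real analytic in $E$.

No entry $v^j_x$ vanishes identically. Indeed, let $E$ have small nonzero entries exactly on a simple path $x=x_0,\dots,x_r=j$ in $G$. Then $A$ is triangular up to a permutation, so $\lambda_j=j$. The equations $(j-x_s)v^j_{x_s}=E(x_s,x_{s+1})v^j_{x_{s+1}}$ then give $v^j_x\ne0$.

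By analyticity, the product of all these entries is nonzero somewhere. So there is a closed ball $\mathcal B\subset\mathcal M$ of positive radius on which no entry vanishes.

**Separating the final states:** Let $A\in\mathcal B$, and let $(\lambda,v)$ be any of its $W$ eigenpairs. The matrix $\tilde A(x,y)=A(x,y)v_y/(\lambda v_x)$ lies in $\mathcal M_1$. Telescoping along each path gives

$$\sum_zp_z(A)\,v_z=\lambda^t\,v_{y_0}\,p(\tilde A).\tag{6}$$

By compactness of $\mathcal B$, the quantities $\tilde A$, $\lambda$ and $v$ are uniformly bounded. Chebyshev's inequality in $\mathcal M_1$ therefore bounds the right side of (6) in absolute value by $\kappa_1^t\beta$.

The $W$ eigenvectors form a matrix whose inverse is uniformly bounded on $\mathcal B$. Solving the $W$ equations (6) gives $|p_z|\le\kappa_2^t\beta$ on $\mathcal B$. Chebyshev's inequality in $\mathcal M$ now gives $|p_z|\le\kappa_3^t\beta$ on the bounded set $\mathcal P_G$. Summing over $z$ and $t\le N$ proves the theorem. ∎

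### B.6 Proof of Theorem 5

**Independent epochs:** Two independent copies of the chain meet within $\lceil2\tau_0\rceil$ steps with probability at least $1/2$. Hence $\|P^H(x,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor H/\lceil2\tau_0\rceil\rfloor}$. The joint law of the paths $(Y_{j,s})_{0\le s\le L}$, $0\le j\le b$, is therefore within
$$\beta_N=(b+1)\,2^{-\lfloor H/\lceil2\tau_0\rceil\rfloor}$$
in total variation of the *ideal law*, under which they are independent stationary chains. For fixed $n$ and $b$, $\beta_N$ is exponentially small in $N$. The schedule depends on the oracle only through these paths. It thus suffices to prove perfect covertness and the rate under the ideal law. The true leakage is then at most $2\beta_N$.

Realize the ideal law with i.i.d. uniforms $Z_{j,s}(x)$ by setting
$$Y_{j,s}=F_P\big(Y_{j,s-1},Z_{j,s}(Y_{j,s-1})\big).$$
Take $\zeta_{j,s}$ to be the relative position of $Z_{j,s}(Y_{j,s-1})$ within the interval that is mapped to $Y_{j,s}$. Take $U_{j,s}(x)=Z_{j,s}(x)$ for $x\ne Y_{j,s-1}$. This gives the correct joint law, and the ranks computed by the algorithm are the ranks of the corresponding variables $Z$.

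**Covertness:** Rényi's theorem states that, for i.i.d. continuous variables, the ranks of the $r$th among the first $r$, for $r=1,2,\dots$, are independent and uniform on $[r]$.

The algorithm proceeds epoch by epoch, but we expose its variables in order of the position $s$. Condition on $\Theta$, on epoch $0$, and on all variables $Y,Z,\xi$ at positions below $s$. This fixes the partition of epochs $1,\dots,b$ according to $Y_{j,s-1}$, while the $Z_{j,s}(x)$ remain i.i.d. uniform. Apply Rényi's theorem within each class. It follows that the $bW$ variables $U_{j,s}(x)$ are conditionally i.i.d. uniform.

By induction on $s$, the whole array $U$ is i.i.d. uniform and independent of $(\Theta,Q)$. Given $(\Theta,Q)$, the virtual blocks are therefore independent $Q$-chains started at $y_0$. The policy of step 3 is perfectly covert for such chains, and $Q$ is independent of $\Theta$. So the schedule is independent of $\Theta$.

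**Tracking the oracle:** Suppose $U$ is computed from the rank $\rho$ of $Z$ among $r$ variables. Given $Z$, the variable $\rho-1$ is binomial with parameters $r-1$ and $Z$. Hence
$$\mathbb E(U-Z)^2=\frac{(r-1)/6+1/6}{r^2}=\frac1{6r}.$$
At each position there are at most $W$ classes, so these second moments sum to at most $W(1+\ln b)/6$.

Fix $\gamma>0$. Call $(j,s)$ *bad* if, for some $x$, either $|U_{j,s}(x)-Z_{j,s}(x)|>\gamma$ or $Z_{j,s}(x)$ is within $2\gamma$ of a partial sum of the row $P(x,\cdot)$. By Markov's inequality, the expected fraction of bad pairs is at most
$$\theta=\frac{W(1+\ln b)}{6\gamma^2b}+4\gamma W^2.$$

As $N\to\infty$, $Q\to P$ in probability. We may therefore assume that all partial row sums of $Q$ and $P$ differ by at most $\gamma$. At a pair that is not bad, we then have $F_Q(x,U_{j,s}(x))=F_P(x,Z_{j,s}(x))$ for every $x$.

Let $X'$ be reset to $y_0$ at each block and driven by $F_P$ and $Z$. Within a block, $X'$ and $Y$ move independently until they meet and together afterwards. They therefore disagree in at most $\tau_0$ rounds per block on average. Also, $X=X'$ in every block without a bad pair. Among the $bL$ active rounds of epochs $1,\dots,b$, this gives

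$$\#\{X\ne Y\}\le\#\{X'\ne Y\}+n\cdot\#\{\text{bad pairs}\}.\tag{7}$$

The right side of (7) has mean at most $bL(\tau_0/n+n\theta)$. It is a sum over the $H$ block positions. Each term is the same bounded function of the $b$ oracle states at the start of the block and of that block's fresh uniforms. Those states form an irreducible finite Markov chain, since $P$ is irreducible and aperiodic. By the ergodic theorem, the right side is at most $bL(\tau_0/n+n\theta+o(1))$ with probability tending to one.

**Rate:** Given $(\Theta,Q)$, the virtual reward $\sum g(X)\mathbf 1\{u=\Theta\}$ is a sum of $bH$ independent terms in $[0,n]$, each with mean $V_n^K(Q)$. A learner facing a $Q$-chain can generate a $P$-chain online, by maximally coupling the transitions while the two chains agree. Thus
$$V_n^K(Q)\ge V_n^K(P)-n^2\max_x\|P(x,\cdot)-Q(x,\cdot)\|_{\rm TV}.$$
By Theorem 1, $V_n^K(P)\ge nC_K(P)-\tau_0$.

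Apply Hoeffding's inequality to the virtual reward and to the success indicators, and use (7). With probability tending to one,
$$\frac{S_N}{N}\ge\frac{b}{b+1}\cdot\frac{n}{n+1}\Big(C_K(P)-\frac{2\tau_0}{n}-n\theta\Big)-o(1).$$
Choose $n$ large, then $\gamma$ small, then $b$ large, so that the main term exceeds $C_K(P)-\epsilon/2$. Since $C_K(P)\le1$, these choices depend only on $W$, $\tau_0$ and $\epsilon$. ∎
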